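\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title[Social reinforcement learning on dense networks]{How much community structure slow social reinforcement learning needs to sustain polarisation on dense networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In the Banisch--Olbrich model, agents form opinions by Q-learning from the approval of their neighbours. Meylahn and Meylahn proved that consensus is certain in this model, and suggested that the polarisation seen in simulations is metastable because of strong community structure. We determine, up to a constant factor, how much structure is needed on dense networks. Our setting is that of $N\to\infty$ agents with minimum degree proportional to $N$, an exploration rate in $(0,1/2]$, and a fixed, sufficiently small learning rate $\alpha$.

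If all non-trivial eigenvalues of the random walk on the network have modulus at most $c\sqrt{\alpha\log(1/\alpha)}$, then from every initial state consensus takes $O(\log N)$ updates per agent in expectation. If the network splits into two camps in which every agent has a relative surplus of at least $16\sqrt{\alpha\log(1/\alpha)}$ neighbours on its own side, then suitable initial states stay polarised for a time exponential in $N$. These states are not reached from an unbiased start. For independent, identically distributed, symmetric initial Q-values with a density, consensus takes logarithmic time with high probability whenever the absolute spectral gap is at least $\alpha$. This includes random geometric graphs of fixed radius.

\medskip\noindent
{\sc AMS Subject Classification (MSC2020).} Primary: 60K35, 91D30; Secondary: 91A26, 91D15.
\end{abstract}
\maketitle

\section{Introduction}
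Abelson~\cite{Abelson} observed that a connected group whose members only move towards each other should end up agreeing, and asked why real communities divide. Most answers add a mechanism that keeps people apart, such as repulsion or bounded confidence (see~\cite{Flache}). Banisch and Olbrich~\cite{BO} proposed one that does not. Their agents voice one of two opinions, are rewarded when a neighbour agrees, and learn the value of each opinion by Q-learning. In simulations on random geometric graphs, random initial values develop into long-lived opposing camps, which the authors relate to cohesive groups in the network.

Meylahn and Meylahn~\cite{MM}, who call this the ARLOD model, proved that it reaches consensus almost surely on every finite connected network. They connected a batched variant to the voter model, argued that the observed polarisation is metastable, and named strong community structure as the likely cause. They also asked about the role of the learning parameters. Since consensus is certain, the explanatory value of the model depends on how long polarisation lasts in a large population, and on whether it arises there at all. To our knowledge, the growth of the consensus time with the population size has not been determined even on the complete graph.

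More is known for agents without memory. Rules that follow the majority of a small sample reach consensus in logarithmic time on complete graphs~\cite{Doerr}, on dense random graphs~\cite{SY}, and on expanders, given an initial bias~\cite{CER} or a second eigenvalue of order $N^{-1/4}$~\cite{SS20}. The closest work is that of Shimizu and Shiraga~\cite{SS19}. They found a transition from logarithmic to exponential consensus time on two-block random graphs by analysing a planar dynamical system. No such reduction is available for Q-learners. Each agent carries two real numbers, its opinion is a discontinuous function of them, and its opinion decides which of them is more likely to be updated. The last feature also spoils the usual monotone coupling.

We prove three results. All concern networks of minimum degree at least $pN$ and exploration rates $\epsilon\in(0,1/2]$, with a learning rate $\alpha$ that is small in terms of $p$ and $\epsilon$ and stays fixed as $N\to\infty$. Let $\lambda$ be the largest modulus of a non-trivial eigenvalue of the random walk on the network.

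First, if $\lambda\le c\sqrt{\alpha\log(1/\alpha)}$, then the expected consensus time is $O(\log N)$ from every initial state (Theorem~\ref{thm:fast}). Second, this bound on $\lambda$ is optimal up to the constant: two camps with a margin of $16\sqrt{\alpha\log(1/\alpha)}$ can stay polarised for a time $e^{\Omega(N)}$ (Theorem~\ref{thm:slow}). Some structure is therefore necessary for metastability, but for slow learners it can be very weak. Third, if $\lambda\le1-\alpha$ and the initial Q-values are drawn independently from a symmetric density, then consensus takes time $O(\log N)$ with high probability, even when metastable states exist (Theorem~\ref{thm:random}). On random geometric graphs of fixed radius, and for small $\alpha$, lasting polarisation from a random start is thus a finite-size effect.

The main new ingredient is an estimate for a single learner. One extra signal in favour of an opinion almost never works against that opinion during the next $\alpha^{-0.6}$ updates, whereas an undecided population amplifies a small bias within about $\alpha^{-0.55}$ updates. The amplification therefore outruns the failure of monotonicity. We combine this with known ideas: symmetry breaking by fluctuations of size $N^{-1/2}$~\cite{Doerr}, comparison with independent agents~\cite{Sznitman} by removing one agent at a time~\cite{MPV}, contraction of cones~\cite{Birkhoff}, and drift bounds~\cite{Hajek}.

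\section{Results}

\subsection{The model}
Fix $\epsilon\in(0,1/2]$ and $p\in(0,1)$. A \emph{dense network} is a connected simple graph on $N$ agents with all degrees $d_i\ge pN$. Let $P_{ij}=1/d_i$ for neighbours $i,j$ and $P_{ij}=0$ otherwise, and let $\pi_i=d_i/\sum_jd_j$. The average $\bar f$, the norms $\|f\|_q$ and the \emph{mass} of a set of agents all refer to $\pi$. With $\lambda$ as above, for every vector $f$ and constant $b$,
\begin{equation}\label{eq:graph}
\frac pN\le\pi_i\le\frac1{pN},\qquad \|Pf\|_\infty\le p^{-2}\|f\|_1,\qquad \|Pf-\bar f\|_2\le\lambda\|f-b\|_2 .
\end{equation}

Agent $i$ has values $Q^i_1,Q^i_{-1}\in[-1,1]$. It holds the opinion $\sigma_i=1$ if $Q^i_1\ge Q^i_{-1}$, and $\sigma_i=-1$ otherwise. At the times of a Poisson process of rate one it picks a uniform neighbour $j$ and voices an opinion $a$, equal to $\sigma_i$ with probability $1-\epsilon$ and to $-\sigma_i$ otherwise. It then replaces $Q^i_a$ by $(1-\alpha)Q^i_a+\alpha a\sigma_j$. The sequence of updates is the model of~\cite{BO,MM}, and one unit of time corresponds on average to $N$ of their rounds. The \emph{consensus time} $\tau$ is the first time at which all opinions agree. They agree forever afterwards.

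We use the state $q=(x,y)=(Q_1,-Q_{-1})$ and put $s=x+y$, so that $\sigma$ is the sign of $s$. At an update the agent receives the \emph{signal} $\xi=\sigma_j$, whose conditional mean is the \emph{field} $(P\sigma)_i$. It moves $x$ (if $a=1$) or $y$ (if $a=-1$) a fraction $\alpha$ of the way towards $\xi$.

Positive constants $c,C$ depend only on $\epsilon$ and $p$, while $c_\alpha,C_\alpha$ may also depend on $\alpha$. They may change from line to line. We set
\[
\mu=c_0\sqrt{\alpha\log(1/\alpha)},\quad \ell=\alpha^{-0.6},\quad \rho=\alpha^{0.55},\quad h=\alpha^3,\quad t_0=2\alpha^{-3/2},\quad \delta=\epsilon p^2/32 .
\]
The constant $c_0$ is chosen after Lemma~\ref{lem:dich}, and $c,C$ do not depend on it. We then take $\alpha$ small, so that in particular $\mu\ge\sqrt\alpha$, and finally $N$ large. Note that $e^{-c\rho\ell}$ is smaller than any fixed power of $\alpha$.

\subsection{Fast consensus below the threshold}

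\subsubsection{One agent}
Consider a single agent whose signal at time $t$ has a prescribed mean $m(t)\in[-1,1]$, and let $F[m](t)=\E\sigma(t)$. Let $\sigma^\pm(t)$ be its opinion if one extra update with signal $\pm1$ is inserted at time $r\le t$. The \emph{response} is
\[
K[m](t,r)=\tfrac12\E[\sigma^+(t)-\sigma^-(t)]\in[-1,1].
\]
For two fields $m,m'$, let $m^{(r)}$ equal $m$ before time $r$ and $m'$ afterwards. Differentiating $F[m^{(r)}](t)$ in $r$ gives Duhamel's formula
\begin{equation}\label{eq:duh}
F[m'](t)-F[m](t)=\int_0^tK[m^{(r)}](t,r)\,(m'-m)(r)\,dr .
\end{equation}
Coupling the signals shows that $|K[m'](t,r)-K[m](t,r)|\le\int_0^t|m'-m|$.

Given $A\ge1$ and $T_*>0$, we call the agent \emph{responsive} at time $t$ if
\begin{equation}\label{eq:resp}
\sup_{t-1/\alpha\le u\le t}\Big|\alpha\int_u^tm\Big|\le A\mu
\qquad\text{and}\qquad
\PP\big(|x|,|y|\le A\mu\text{ at time }t-T_*\big)\ge\tfrac12 .
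\end{equation}

\begin{lemma}[Recent signals act in their own direction]\label{lem:resp}
If $c_0\le c/A$, there is $T_*\in[\ell,1/\alpha]$ such that the following holds for every initial law, every $t\ge t_0+1/\alpha$ and every $r\in[t-\ell,t]$.
\begin{enumerate}
\item[(a)] For every field $m$, we have $K[m](t,r)\ge-2\alpha^{10}$.
\item[(b)] If the agent is responsive at time $t$ under $m$, and $m'$ satisfies the first condition in \eqref{eq:resp}, then $K[m^{(r)}](t,r)\ge\rho$ and $|F[m](t)|\le1-2\rho$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:resp}. The response is roughly the probability that $s$ is within one step of zero. For a responsive agent this probability is at least about $\sqrt\alpha\,e^{-C\mu^2/\alpha}$, which explains the scale of $\mu$.

\subsubsection{A population of independent agents}
\begin{definition}[Orbit]
Give each agent $i$ an initial law and a prescribed field $m_i$, and let $f_i=F_i[m_i]$ be its mean opinion. The fields form an \emph{orbit} on a time interval starting at $0$ if, throughout that interval,
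\[
\|m-Pf\|_\infty\le\mu\qquad\text{and}\qquad\|Pf-\bar f\|_2\le\mu .
\]
For a function $\varphi$ of the state we write $\av\varphi=\sum_i\pi_i\E\varphi(q_i)$.
\end{definition}
The second condition is automatic when $\lambda\le\mu$. Statements about an orbit refer only to times in its interval. We measure the distance from consensus by $V^\pm=(1\mp x)^2+(1\mp y)^2$.

\begin{lemma}[An orbit is decided or responsive]\label{lem:dich}
There are $A=A(\epsilon,p)$ and $t_1=t_1(\alpha)\ge t_0+1/\alpha$ such that every orbit has a \emph{decision time} $\vartheta\in[t_0,\infty]$ with the following properties.
\begin{enumerate}
\item[(a)] For $t\ge\vartheta+t_1$, we have $\min_\pm\av{V^\pm}\le\delta/2$.
\item[(b)] For $t_1\le t<\vartheta$ and any $T_*\le1/\alpha$, the agents that are not responsive at time $t$ have mass at most $p^2/8$.
\end{enumerate}
\end{lemma}
We prove this in Appendix~\ref{app:dich}. We now fix this $A$, and then $c_0$ and $T_*$ as in Lemma~\ref{lem:resp}.

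In case (b), at least $7/8$ of the neighbours of each agent are responsive, so $P(1\pm f)\ge\rho$. An agent makes no update during a period of length $u$ with probability $e^{-u}$, so $1\pm f(t+u)\ge e^{-u}(1\pm f(t))$. Hence, with $\eta_0=\frac12\min(\eta_1,\rho)e^{-2t_1}$,
\begin{equation}\label{eq:nonext}
\|Pf(0)\|_\infty\le1-\eta_1\quad\Longrightarrow\quad\|Pf(t)\|_\infty\le1-2\eta_0\ \text{ for }t\le\vartheta+t_1 .
\end{equation}

A \emph{push} of size $\theta$ is the additional field $\theta(t)=\theta h^{-1}\one\{t_1\le t\le t_1+h\}$, applied to all agents.

\begin{lemma}[Undecided orbits separate]\label{lem:sep}
Let $\lambda\le\mu$. Consider two orbits with the same initial laws, of the form
\[
m=Pf+e,\qquad m'=Pf'+e'+\theta(t),\qquad\text{with }\int_0^t\|e'-e\|_1\le\varepsilon(1+t)^3\text{ for all }t.
\]
If $C_\alpha\varepsilon<\theta\le1/2$, then every time $t$ before both decision times satisfies $t\le C_\alpha\log(1/\theta)$.
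\end{lemma}
The proof, in Appendix~\ref{app:sep}, shows that $f'-f$ grows so quickly that signals older than $\ell$ never matter.

\subsubsection{The interacting population}
In the \emph{clipped process} the field of agent $i$ is
\[
m_i(t)=\big[(P\sigma(t))_i\big]+\theta(t),
\]
where $[\,\cdot\,]$ is the projection onto $[-1+\eta_0,1-\eta_0]$ and $0\le\theta(t)\le\eta_0/2$. Without a push, this is the ARLOD model until the projection first has an effect. We substitute the realised paths $m_i$ into the single-agent expectations $f_i$ and $\av\varphi$, which thereby become random, and we put $e=P(\sigma-f)$. Until the projection has an effect, $m=Pf+e+\theta(t)$.

\begin{lemma}[The error grows slowly]\label{lem:cav}
Let $\eta_0\ge c_\alpha$ and let the initial states be independent. For $t\le\log^2N$,
\begin{equation}\label{eq:fourth}
\max_j\E\, e_j(t)^4\le C_\alpha(1+t)^2N^{-2}.
\end{equation}
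In particular $\mathcal B=\sqrt N\int_0^{\log^2N}\|e(t)\|_2(1+t)^{-3}dt$ satisfies $\E\mathcal B\le C_\alpha$. Moreover, with probability $1-o(1)$,
\begin{equation}\label{eq:unif}
\|e(t)\|_\infty\le N^{-1/8}\quad\text{and}\quad\big|\overline{V^\pm(q(t))}-\av{V^\pm}(t)\big|\le N^{-1/8}\qquad\text{for all }t\le\log^2N .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:cav}. The bound \eqref{eq:fourth} is polynomial in $t$ although the dynamics are unstable. We call a state of the population \emph{locked} if $\min_\pm\overline{V^\pm(q)}\le\delta$.

\begin{lemma}[The first and last stages]\label{lem:lock}
The ARLOD model on a dense network has the following properties.
\begin{enumerate}
\item[(a)] From a locked state, $\tau\le C_\alpha\log N$ with probability $1-o(1)$.
\item[(b)] Let $\lambda\le\mu$. There is $\eta_1=\eta_1(\alpha)>0$ such that from any state, with probability at least $1/3$, the process reaches within time $C_\alpha$ a state that is locked or has $\|P\sigma\|_\infty\le1-\eta_1$.
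\end{enumerate}
\end{lemma}
This is proved in Appendix~\ref{app:lock}. We can now give the main result.

\begin{theorem}[Consensus is fast from every state]\label{thm:fast}
For $\epsilon\in(0,1/2]$ and $p\in(0,1)$ there are $c_0,\alpha_0>0$ such that the following holds for every $\alpha\in(0,\alpha_0]$ and all $N\ge N_0(\alpha,\epsilon,p)$. On every dense network with
\[
\lambda\le c_0\sqrt{\alpha\log(1/\alpha)},
\]
and for all initial Q-values, $\E\tau\le C_\alpha\log N$.
\end{theorem}
\begin{proof}
By the Markov property it suffices to show that $\PP(\tau\le C_\alpha\log N)\ge c_\alpha$ from every state. By Lemma~\ref{lem:lock} we may start from a state with $\|P\sigma\|_\infty\le1-\eta_1$, and we need only reach a locked state.

Run two independent clipped processes from this state, one without a push and one with a push of size $\theta=C_\alpha N^{-1/2}$. With probability at least $1/2$, both satisfy \eqref{eq:unif} and have $\mathcal B$ bounded by a constant that does not depend on the push. On this event each process is an orbit until the projection has an effect, or until time $\log^2N$. By \eqref{eq:nonext} and \eqref{eq:unif}, the projection has no effect up to time $\vartheta+t_1$. If the constant in $\theta$ is large enough, Lemma~\ref{lem:sep} shows that one of the two decision times is at most $C_\alpha\log N$. By Lemma~\ref{lem:dich}(a) and \eqref{eq:unif}, that process is locked a time $t_1$ later.

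Let $\PP_0$ and $\PP_1$ be the laws of the two processes. Let $\mathcal A$ be the event of being locked by time $C_\alpha\log N$, before the projection has had an effect. We have shown that $\PP_0(\mathcal A)+\PP_1(\mathcal A)\ge1/2$. The push acts on a Poisson number of signals with mean $Nh$. For each of them it changes probabilities of size at least $\eta_0/2$ by $\theta/(2h)$. Therefore
\[
\E_0\big[(d\PP_1/d\PP_0)^2\big]\le\exp(C_\alpha N\theta^2)\le C_\alpha .
\]
By Cauchy--Schwarz, $\PP_1(\mathcal A)\le C_\alpha\PP_0(\mathcal A)^{1/2}$, and so $\PP_0(\mathcal A)\ge c_\alpha$. The event $\mathcal A$ has the same probability in the ARLOD model as under $\PP_0$.
\end{proof}
The order $\log N$ is optimal. From an evenly split start, with high probability some holders of each opinion have not yet updated at time $\frac12\log N$.

\subsection{Metastable polarisation above the threshold}
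A \emph{split with margin $\gamma$} is a non-constant vector $\varsigma\in\{-1,1\}^N$ such that $\varsigma_i(P\varsigma)_i\ge\gamma$ for all $i$. This is a quantitative form of the cohesion considered in~\cite{BO}.

\begin{theorem}[Weak communities suffice]\label{thm:slow}
Let $\epsilon\in(0,1/2]$, $0<\alpha\le\alpha_0(\epsilon,p)$ and $N\ge N_0(\alpha,\epsilon,p)$. Suppose that a dense network has a split $\varsigma$ with margin
\[
\gamma\ge16\sqrt{\alpha\log(1/\alpha)},
\]
and that initially $Q^i_{\varsigma_i}\ge\gamma/2$ and $Q^i_{-\varsigma_i}\le-\gamma/2$ for all $i$. Then, with probability at least $1-e^{-c_\alpha N}$, the holders of each opinion have mass at least $p^2/4$ at all times up to $e^{c_\alpha N}$.
\end{theorem}
The proof is a drift argument, given in Appendix~\ref{app:slow}. To compare the two theorems, divide the complete graph on $N=2n$ vertices into equal halves, and delete a $d$-regular bipartite graph between them, with $d<n$. The halves form a split with margin $\gamma=(d-1)/(N-1-d)$, and $\lambda\le(d+1)/(N-1-d)=\gamma+O(1/N)$. Thus Theorem~\ref{thm:fast} fails if $c_0$ is replaced by any constant larger than $16$.

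\subsection{Unbiased initial values}
We call the initial values \emph{unbiased} if the pairs $(Q^i_1,Q^i_{-1})$ are independent and have a common density on $[-1,1]^2$, which is symmetric in its two arguments and does not depend on $N$. The uniform values on $[-1/2,1/2]$ used in~\cite{BO,MM} are an example.

\begin{theorem}[Polarisation does not emerge]\label{thm:random}
Let $\epsilon\in(0,1/2]$ and $0<\alpha\le\alpha_0(\epsilon,p)$, and let the initial values be unbiased. Then
\[
\PP(\tau\le C_\alpha\log N)\longrightarrow1\qquad\text{as }N\to\infty,
\]
uniformly over dense networks with $\lambda\le1-\alpha$.
\end{theorem}
We prove this in Appendix~\ref{app:random}. The overall bias and the differences between communities both start at size $N^{-1/2}$. The overall bias grows faster, and it decides the population while the differences are still negligible.

\begin{corollary}[Random geometric graphs]
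Fix a radius $r_g>0$ and $\epsilon\in(0,1/2]$, and let $0<\alpha\le\alpha_0(\epsilon,r_g)$. On the random geometric graph with $N$ uniform points in the unit square and radius $r_g$, with unbiased initial values independent of the graph, $\tau=O(\log N)$ with probability tending to one.
\end{corollary}
\begin{proof}
Divide the square into equal square cells of side at most $r_g/3$. With probability tending to one, each cell contains at least half its expected number of points. Points in equal or adjacent cells are neighbours. Hence the graph is dense for some $p(r_g)$, and $(P^n)_{ij}\ge b\pi_j$ for some $n$ and $b>0$ that depend only on $r_g$. This gives $\lambda^n\le1-b$, so Theorem~\ref{thm:random} applies.
\end{proof}

\section{Discussion}
On dense networks of slow learners, the spectral threshold for metastable polarisation has order $\sqrt{\alpha\log(1/\alpha)}$, for every fixed $\epsilon\in(0,1/2]$. This confirms the suggestion in~\cite{MM} that network structure is responsible, and shows that the structure need not be strong. By comparison, the best-of-three rule on two-block random graphs needs seven times as many ties within blocks as between them~\cite{SS19}.

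The results also mark a limit of the analogy with the voter model. In that model $\bar\sigma$ is a martingale whose variance grows at rate $O(1/N)$ on a dense network. From a balanced start, its expected consensus time is therefore at least of order $N$, and it is at most polynomial in $N$~\cite[Chapter~14]{AF}. Q-learners are much faster than this under Theorem~\ref{thm:fast}, and much slower under Theorem~\ref{thm:slow}.

Theorems~\ref{thm:slow} and~\ref{thm:random} separate maintaining a division from creating one. A large, dense, well-connected population of slow learners can do the first, but from an unbiased start it does not do the second. For a sampled majority rule, communities are known to polarise from a random start when their coupling vanishes polynomially in $N$~\cite{CNS}. Our gap assumption excludes that regime.

Several questions remain. We have not identified a sharp constant in the threshold. Our $\alpha_0$ is very small, and we make no claim about the learning rates simulated in~\cite{BO,MM}. We do not determine the worst-case consensus time on a network with large $\lambda$ but no split with a large margin. Finally, the proofs use density, so they do not cover geometric graphs whose radius shrinks with $N$.

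\section{Methods}

\subsection{Coordinates for one agent}
Put
\[
\beta=1-2\epsilon,\qquad k=\tfrac12(1+\beta^2),\qquad S=s/\alpha,\qquad w=x-y,\qquad U=w-\beta|s| .
\]
Given the past, the voiced opinion $a$ has mean $\beta\sigma$ and is independent of the signal $\xi$. The coordinate being updated is $z=(s+aw)/2$. The increments at an update are therefore
\begin{equation}\label{eq:inc}
\Delta S=\xi-z,\qquad\Delta w=\alpha a(\xi-z),\qquad\Delta U=\alpha(a-\beta\sigma)(\xi-z)-\Lambda,
\end{equation}
where $0\le\Lambda\le4\alpha\one\{|S|\le2\}$ accounts for a change of sign. For the generator $\LL$ this gives
\begin{equation}\label{eq:drift}
\LL s=\alpha\big(m-ks-\tfrac12\beta\sigma U\big),\qquad\LL w=\alpha\big(\beta\sigma m-\tfrac12\beta|s|-\tfrac12w\big).
\end{equation}
For $0<\omega\le1$ let $V_\omega=(\omega-x)_+^2+(\omega-y)_+^2$, so that $V_1=V^+$. Each coordinate is updated with probability at least $\epsilon$, and $(u+v)_+^2\le u_+^2+2u_+v+v^2$. Hence
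\begin{equation}\label{eq:V}
\LL V_\omega\le\alpha\big(-\epsilon V_\omega+(\omega-m)_+^2+4\alpha\big).
\end{equation}
The coordinate $U$ is useful because no field can drive it upwards.

\begin{lemma}[$U$ is rarely large]\label{lem:U}
For every field and every $t\ge t_0$, we have $\E e^{U(t)/\sqrt\alpha}\le C$.
\end{lemma}
\begin{proof}
The first term of $\Delta U$ has modulus at most $4\alpha$ and mean $-\frac12\alpha(1-\beta^2)w$, and $w\ge U$. For $u=U/\sqrt\alpha$ it follows that
\[
\LL e^u\le\alpha e^u\big(16-\tfrac12(1-\beta^2)u\big)\le\alpha(C-e^u).
\]
Since $u(0)\le2/\sqrt\alpha=\alpha t_0$, the claim follows.
\end{proof}

\subsection{A perturbed random walk}
Let $\chi(u)=(1-|u|)_+$. Let $X^0$ jump by $\xi$ at each signal. Let $X$ start at the same point and jump by $\xi-\hat z$, where $\hat z$ is adapted and $|\hat z|\le M$. We will take $\hat z$ to be $z$ truncated to $[-M,M]$, so that $X=S$ until the truncation first has an effect.

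\begin{lemma}[Local estimates]\label{lem:rw}
There is an absolute constant $c_1>0$ such that, for every prescribed field, every $b\in\mathbb R$ and $M\sqrt{1+t}\le c_1$,
\[
\E\chi(X_t-b)\le C(1+t)^{-1/2},\qquad|\E\chi(X_t-b)-\E\chi(X^0_t-b)|\le CM .
\]
The same holds conditionally after a stopping time, and also if one signal is inserted into both walks at a fixed time.
\end{lemma}
\begin{proof}
The increment $X_t^0-X_r^0$ is a difference of two independent Poisson variables whose means add up to $t-r$. Its mass function is log-concave, hence unimodal, with maximum at most $C(1+t-r)^{-1/2}$. The function $u\mapsto\E\chi(u+X^0_t-X^0_r-b)$ interpolates this mass function linearly. The moduli of its slopes therefore add up to at most $C(1+t-r)^{-1/2}$. With $H(r)=\sup_b\E\chi(X_r-b)$, Duhamel's formula gives
\[
|\E\chi(X_t-b)-\E\chi(X^0_t-b)|\le CM\int_0^tH(r)(1+t-r)^{-1/2}dr\le CMH^*,
\]
where $H^*=\sup_{r\le t}\sqrt{1+r}\,H(r)$. Thus $H^*\le C+Cc_1H^*$, and both claims follow for small $c_1$. An inserted signal adds at most $M$ to the right-hand side. After a stopping time the field is still prescribed, so the same proof applies.
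\end{proof}
The characteristic function of $X_t^0-X_0^0$ is $u\mapsto\exp\big(t(\cos u-1)+i\sin u\int_0^tm\big)$. So the local limit theorem, with mean $\int_0^tm$ and variance $t$, holds uniformly in $m$.

\appendix

\section{Proof of Lemma~\ref{lem:resp}}\label{app:resp}
\begin{proof}[Proof of (a)]
We couple the two agents that receive the extra signals $+1$ and $-1$. They voice the same opinion at time $r$ and receive the same later signals. At each later update, with probability $2\epsilon$ both voice the same uniformly random opinion, and otherwise each voices its own. Call an update \emph{mismatched} if they voice different opinions. Let $n$ count the mismatched updates so far, and let $D=S^+-S^-$, which starts at $2$. Write $s_0,w_0,U_0$ for the values just before time $r$, and put $b=\alpha\ell=\alpha^{0.4}$.

Outside an event of probability $o(\alpha^{10})$, there are at most $2\ell$ updates in $(r,t]$, and $U_0\le b$ by Lemma~\ref{lem:U}. Then $x$, $y$ and $s$ move by at most $5b$ in either copy. The corresponding coordinates of the two copies differ by at most $2\alpha(n+1)$. By \eqref{eq:inc}, the matched updates together change $D$ by at most $4b(n+1)$. While $D>0$, a mismatch requires $S^-<0\le S^+$. It changes $D$ by $y^--x^+$, which is within $10b$ of $-w_0$. Up to and including the first time that $D\le0$, we therefore have
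\[
|D-2+nw_0|\le14b(n+1).
\]

If $|s_0|>5b$, then $n=0$. In this case, and also when $w_0\le-14b$, we get $D\ge2-14b$ throughout.

In the remaining case, $|s_0|\le5b$ and $-14b<w_0\le U_0+|s_0|\le6b$. All coordinates then stay in $[-15b,15b]$, and $|D-2|\le28b(n+1)$. As long as $n\le\alpha^{-0.35}$, this gives $|D-2|\le\alpha^{0.04}$, so a mismatch requires $|S^-|\le3$. Apply Lemma~\ref{lem:rw} with $M=15b$, noting that $M\sqrt\ell=15\alpha^{0.1}$. After any stopping time, the expected number of remaining updates with $|X|\le3$ is at most $C\sqrt\ell=C\alpha^{-0.3}$. By repeated use of Markov's inequality, their total number reaches $\alpha^{-0.35}-1$ with probability at most $2^{-c\alpha^{-0.05}}$.

Thus $D(t)\ge2-\alpha^{0.04}$ with probability at least $1-\alpha^{10}$, and
\begin{equation}\label{eq:Klow}
K[m](t,r)\ge\PP\big(-2+\alpha^{0.04}\le S^-(t)<0\big)-2\alpha^{10}.
\end{equation}
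This proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Put $M_0=3A\mu\le\sqrt{\alpha\log(1/\alpha)}$, and write $m$ for $m^{(r)}$. Then $|\alpha\int_u^tm|\le M_0$ for $u\in[t-1/\alpha,t]$. The law of the state at time $t-T_*\le r$ is unchanged. We condition on $|x|,|y|\le M_0$ at that time, and steer $R(u)=S(u)+\int_u^tm$ towards zero. Initially $|R|\le3M_0/\alpha$ and $|U|\le4M_0$.

Consider a block of time of large length $B$, with $z$ truncated at a level $M$ such that $M\sqrt B\le c_2$. For the truncated walk, define the \emph{spread} of the block as the maximum over the block of
\[
|\text{change in }R|+\Big|\sum(a-\beta\sigma)(\xi-\hat z)\Big|+4\,\#\{\text{updates with }|X|\le2\}.
\]
Until the truncation has an effect, the spread bounds the changes in $R$ and in $U/\alpha$, by \eqref{eq:inc}. There are absolute constants $c_2,c_3\in(0,1)$ and $L\ge1$ such that, given the past:
\begin{enumerate}
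\item[(i)] the change in $R$ over the block lies in any given interval of length $\sqrt B$ inside $[-3\sqrt B,3\sqrt B]$ with probability at least $2c_3$;
\item[(ii)] for each integer $j\ge1$, the spread exceeds $jL\sqrt B$ with probability at most $c_3^j$.
\end{enumerate}
For (i), use the local limit theorem and Lemma~\ref{lem:rw} with $c_2$ small, and sum over integer translates of $\chi$. For (ii), note that $\sum\xi-\int m$ and $\sum(a-\beta\sigma)\xi$ are martingales. Doob's inequality, the bound $MB\le\sqrt B$ and Lemma~\ref{lem:rw} show that the expected spread after any stopping time is at most $C\sqrt B$. Repeated use of Markov's inequality gives (ii).

Take $M=(10+10L)M_0$ and $B=c_2^2/M^2$. We first use
\[
n=\big\lceil3M_0/(\alpha\sqrt B)\big\rceil\le CM_0^2/\alpha
\]
blocks of length $B$. In each we require $|R|$ to decrease by at least $\sqrt B$ or to end at most $\sqrt B$. We continue with blocks of lengths $B/4,B/16,\dots$, down to the first length $B'\le\alpha^{-1}\log^{-2}(1/\alpha)$. There are $O(\log\log(1/\alpha))$ of these, and in each we require $|R|$ to end at most the square root of the length. In all blocks we also require the spread to be at most $L$ times the square root of the length. By (i) and (ii), each block succeeds with conditional probability at least $c_3$.

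The square roots of the lengths add up to at most $5M_0/\alpha$. On success, $|s|$ and $|U|$ thus stay below $(4+5L)M_0$. Since $|x|,|y|\le|s|+|U|<M$, the truncation never has an effect.

We add a final block of length $B'$, ending at $t$, and let $T_*$ be the total length. Then $\ell\le B'\le T_*\le(n+1)B\le1/\alpha$, and $r$ lies in the final block. In that block we truncate at $c_2/\sqrt{B'}\ge c_2\sqrt\alpha\log(1/\alpha)$, which is much larger than $M$. This truncation has an effect only if the spread exceeds $c\log^2(1/\alpha)\sqrt{B'}$. By (ii), this has probability at most $\alpha^{10}$, with or without the inserted signal. Given success in the earlier blocks, Lemma~\ref{lem:rw} and the local limit theorem yield, for $|b|\le2$,
\[
\E\chi(S(t)-b)\ge c/\sqrt{B'},\qquad\PP(|S(t)-b|\le1)\le C/\sqrt{B'},
\]
and the same for $S^-$. Now
\[
\one\{-2+\alpha^{0.04}\le u<0\}\ge\chi(u+1)-\alpha^{0.04}\one\{|u+1|\le1\}.
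\]
So the event in \eqref{eq:Klow} has conditional probability at least $\sqrt\alpha$, as do the events $\sigma(t)=1$ and $\sigma(t)=-1$. Without conditioning, each has probability at least $\frac12\sqrt\alpha\,c_3^{\,n+O(\log\log(1/\alpha))}$. Since $n\le C(Ac_0)^2\log(1/\alpha)$, this is at least $2\rho$ when $Ac_0$ is small. This gives the bound on $K$, and the case $m'=m$ gives the bound on $F$.
\end{proof}

\section{Proof of Lemma~\ref{lem:dich}}\label{app:dich}
Since $\beta^2<k$, we can choose $\eta\in(0,1/4)$ such that
\[
\kappa=\frac{1+2\eta}{1-2\eta}\cdot\frac{\beta^2}{k}<1 .
\]
Put $b=A_1\mu$, with $A_1=A_1(\epsilon)$ chosen below. Let $\vartheta$ be the first time $t\ge t_0$ at which $\av{\one\{s\ge b\}}$ or $\av{\one\{s\le-b\}}$ is at least $\frac12+\eta$. These averages are continuous in time. On an orbit $\|m-\bar f\|_2\le2\mu$, and $\av{U_+}\le C\mu$ for $t\ge t_0$ by Lemma~\ref{lem:U}.

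\begin{proof}[Proof of (a)]
Suppose that the first alternative occurs; the second is symmetric. Fix $L$ with $8e^{-\epsilon L}\le\eta^2/4$. While $\bar f\ge0$ and $s_i\ge0$, equation \eqref{eq:drift} gives
\[
\LL s_i\ge-\alpha ks_i-\alpha\big(|m_i-\bar f|+(U_i)_+\big).
\]
On $[\vartheta,\vartheta+L/\alpha]$, the martingale part of $e^{\alpha k(t-\vartheta)}s_i$ has expected maximum modulus at most $C\sqrt\alpha$. By Markov's inequality, the $\pi$-averaged probability of starting at $s_i\ge b$ and reaching $s_i\le0$ in this interval, while $\bar f\ge0$, is at most $C\mu/b$. Choose $A_1$ so that this is at most $\eta/4$. By continuity, $\bar f\ge3\eta/2$ on the whole interval.

As long as $\bar f\ge\eta$, inequality \eqref{eq:V} gives $\av{V_\eta}\le8e^{-\epsilon\alpha(t-\vartheta)}+C\mu^2$. Since $V_\eta\ge2\eta^2$ when $s\le0$, we have $1-\bar f\le\av{V_\eta}/\eta^2$. From time $\vartheta+L/\alpha$ onwards this is at most $1/2$, so $\bar f$ never returns to $\eta$. After a time $C_\alpha$ we thus have $1-\bar f\le C\mu^2$ and $\|1-m\|_2\le C\mu$. Now \eqref{eq:V} with $\omega=1$ gives $\av{V^+}\le C\mu^2\le\delta/2$ after a further time $C_\alpha$.
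\end{proof}

\begin{proof}[Proof of (b)]
Let $\zeta$ solve $\zeta'=\alpha(\bar f-k\zeta)$ with $\zeta(0)=0$. Put $\Phi=\av{|s|}$ and $\Psi=\av{|s-\zeta|}$. We have $\overline{fm}\ge\bar f^{\,2}-2\mu\ge-2\mu$. For $t\ge t_0$, \eqref{eq:drift} therefore gives
\begin{gather*}
\frac d{dt}\av{-w}\le\frac\alpha2\big(\beta\Phi+4\mu-\av{-w}\big),\qquad\av{|U|}\le\av{-w}+\beta\Phi+C\mu,\\
\Psi(t)\le2e^{-\alpha kt}+\frac{\alpha\beta}2\int_0^te^{-\alpha k(t-r)}\av{|U|}(r)\,dr+C\mu .
\end{gather*}
The last term covers $m-\bar f$ and the martingale part of $s$. For $\zeta\ge0$ we have the pointwise inequality
\[
|s|\le|s-\zeta|+\zeta\,(2\cdot\one\{s\ge b\}-1)+2b,
\]
and its mirror image holds for $\zeta\le0$. For $t_0\le t<\vartheta$ this gives $\Phi\le\Psi+2\eta|\zeta|+2b$. Since $|\zeta|\le\Phi+\Psi$,
\[
\Phi\le\frac{1+2\eta}{1-2\eta}\Psi+4b .
\]

Suppose that $\Phi\le\Phi_0$ on $[t',\vartheta)$, where $t'\ge t_0$. After a delay $C_\alpha$, the displayed inequalities give in turn
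\[
\av{-w}\le\beta\Phi_0+C\mu,\qquad\av{|U|}\le2\beta\Phi_0+C\mu,\qquad\Psi\le\beta^2\Phi_0/k+C\mu,\qquad\Phi\le\kappa\Phi_0+C\mu .
\]
Start from $\Phi_0=2$ and iterate. From a time $C_\alpha$ until $\vartheta$, both $\av{|x|+|y|}$ and $|\zeta|$ are then at most $C\mu$. Over an interval $[t-1/\alpha,t]$ in this range, the equation for $\zeta$ gives
\[
\sup_u\Big|\alpha\int_u^tm_i\Big|\le C\mu+\alpha\int_{t-1/\alpha}^t|m_i-\bar f| .
\]
The last term has average at most $2\mu$. Markov's inequality proves (b) for a large constant $A$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
\begin{proof}
Put $u=f'-f$, $E(t)=\varepsilon(1+t)^3$ and $I(t)=\int_0^t(\|u(r)\|_1+\theta(r))\,dr$. By \eqref{eq:duh},
\begin{equation}\label{eq:u}
u_i(t)=\int_0^tK_i(t,r)\big(Pu(r)+\theta(r)+e'(r)-e(r)\big)_i\,dr,\qquad K_i(t,r)=K_i[m_i^{(r)}](t,r).
\end{equation}
In particular $\|u(t)\|_1\le I(t)+E(t)$. If $\theta/\varepsilon$ is large enough, Gronwall's inequality gives $I(t_1)\le h\theta$. At time $t_2=t_1+h$ we then have $I(t_2)\ge\theta$ and $\int_0^{t_2}\|u\|_1\le3hI(t_2)$. We claim that at all times $t\ge t_2$ before both decision times,
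\begin{equation}\label{eq:cone}
\pi\{i:u_i(t)\ge\rho I(t)/8\}\ge p^2/8\qquad\text{and}\qquad\|u(t)_-\|_1\le\alpha I(t).
\end{equation}
This implies $I'\ge c\rho I$ and, as $|u_i|\le2$, also $I\le16/\rho$. The lemma follows.

It suffices to prove \eqref{eq:cone} at time $t$ assuming it on the possibly empty interval $[t_2,t-h]$. On that interval $I'\ge c\rho I$. If $\theta/\varepsilon$ is large enough, it follows that
\begin{equation}\label{eq:small}
E(t)\le hI(t),\qquad I(t-\ell)\le hI(t),\qquad\int_{t-h}^t\|u\|_1\le2hI(t).
\end{equation}
For the middle bound, use $I(t_1)\le h\theta$ if $t-\ell\le t_1$, and $e^{-c\rho(\ell-2h)}\le h$ otherwise.

Let $J=[\max(t_2,t-\ell),t-h]$. For $r\in J$, let $D$ be the set of agents in \eqref{eq:cone} at time $r$. By \eqref{eq:graph},
\[
Pu(r)\ge\big(\tfrac18\rho\,P\one_D-p^{-2}\alpha\big)I(r).
\]
By Chebyshev's inequality, $P\one_D\ge p^2/16$ outside a set of mass $C\lambda^2$. Since $\alpha=o(\rho)$, this gives
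\begin{equation}\label{eq:neg}
\|(Pu(r))_-\|_1\le C\lambda^2\alpha I(r).
\end{equation}

Define the vector $Y=\int_{t-\ell}^t\theta(r)\,dr+\int_J(Pu(r))_+\,dr$. Then $0\le Y\le p^{-2}I(t)$. Using $\overline{Pu}=\|u\|_1-2\|u_-\|_1$, \eqref{eq:cone} and \eqref{eq:small}, we get
\[
\bar Y\ge(1-Ch-2\alpha\ell)I(t)\ge\tfrac34I(t).
\]
Hence $Y\ge I(t)/4$ on a set of mass at least $p^2/2$.

In \eqref{eq:u}, apply Lemma~\ref{lem:resp} to the terms that make up $Y$, and $|K_i|\le1$ to all other terms. By \eqref{eq:small} and \eqref{eq:neg},
\[
u_i(t)\ge\rho Y_i\one\{i\text{ is responsive at time $t$ in both orbits}\}-R_i,
\]
where $R\ge0$ and $\|R\|_1\le C(h+\ell\lambda^2\alpha+\alpha^{10})I(t)$. As $\ell\mu^2\to0$, this is at most $\alpha I(t)$, which is the second part of \eqref{eq:cone}. The agents that fail to be responsive in one of the orbits have mass at most $p^2/4$, by Lemma~\ref{lem:dich}. Those with $R_i>\rho I(t)/8$ have mass at most $8\alpha/\rho\le p^2/8$. This gives the first part.
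\end{proof}

\section{Proof of Lemma~\ref{lem:cav}}\label{app:cav}
\begin{proof}
Fix $t\le\log^2N$, a function $\varphi$ of the state with $|\varphi|\le8$, and weights $0\le b_i\le C/N$. Let $F^\varphi_i[m]$ be the mean of $\varphi(q_i(t))$ under a prescribed field $m$. Put
\[
Y_i=\varphi(q_i(t))-F^\varphi_i[m_i],\qquad G=\sum_ib_iY_i,\qquad\varepsilon=\sqrt{(1+t)/N}.
\]
We show that $\|G\|_{L^4}\le C_\alpha\varepsilon$.

The \emph{history} of an agent consists of its initial state, update times, signals and exploration choices. It determines that agent's state. Let $m^{[i]}$ be the fields computed with $\sigma_i$ replaced by $0$, and let $\PP^{[i]}$ be the law of all histories when these fields are used. The fields $m^{[i]}$ depend only on the histories of the agents other than $i$, and $m^{[i]}_i=m_i$. Under $\PP^{[i]}$ those agents evolve autonomously. Given their histories, agent $i$ is a single agent with field $m_i$, so $Y_i$ has conditional mean zero.

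The variable $G_i=\sum_{j\ne i}b_j\big(\varphi(q_j(t))-F_j^\varphi[m_j^{[i]}]\big)$ depends only on those histories. Since $|m_j-m_j^{[i]}|\le C/N$, coupling the signals gives $|G-G_i|\le C\varepsilon^2$.

Let $Z_i$ be the density of $\PP^{[i]}$ with respect to $\PP$ up to time $t$. All signal probabilities are at least $\eta_0/4$. So $Z_i$ is a martingale with relative jumps at most $C_\alpha/N$, which occur at rate $N$. Hence $\E Z_i^4\le e^{C_\alpha t/N}$, and $v(t)=\E(Z_i-1)^4$ satisfies $v'\le C_\alpha(N^{-1}\sqrt v+N^{-3})$. It follows that $\|Z_i-1\|_{L^4}\le C_\alpha\varepsilon$.

Since $\E[Z_iY_iG_i^3]=0$, we have
\[
\E G^4=\sum_ib_i\E\big[(1-Z_i)Y_iG_i^3\big]+\sum_ib_i\E\big[Y_i(G^3-G_i^3)\big].
\]
For $u=\|G\|_{L^4}$, H\"older's inequality gives $u^4\le C_\alpha\varepsilon(u+\varepsilon^2)^3+C\varepsilon^2(u+\varepsilon^2)^2$. Thus $u\le C_\alpha\varepsilon$.

The choice $\varphi=\sigma$ and $b_i=P_{ji}$ gives \eqref{eq:fourth}. For \eqref{eq:unif}, we use also $\varphi=V^\pm$ and $b_i=\pi_i$, and a time grid of mesh $N^{-1/4}$. By Markov's inequality and a union bound, all these variables are at most $\frac12N^{-1/8}$ in modulus at all grid points, except with probability $N^{-1/4+o(1)}$. With probability $1-o(1)$, each grid interval contains at most $2N^{3/4}$ updates. The single-agent expectations are Lipschitz in time, so the variables change by $O(N^{-1/4})$ within an interval.
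\end{proof}

\section{Proof of Lemma~\ref{lem:lock}}\label{app:lock}
\begin{proof}
By symmetry we treat $V=\overline{V^+(q)}$. Let $\nu$ be the mass of the agents with opinion $-1$, so that $\nu\le V/2$. Agent $i$ receives a negative signal with probability $b_i\le\nu/p^2$, and $\bar b=\nu$. An update of the coordinate $z$ replaces $u=1-z$ by $(1-\alpha)u+2\alpha\one\{\xi=-1\}$. The expected change of $u^2$ is at most $-\alpha u^2/2+8\alpha b_i^2+4\alpha^2b_i$. By the choice of $\delta$, and for $\alpha\le\epsilon/16$,
\begin{equation}\label{eq:end}
\LL V\le-\tfrac14\epsilon\alpha V\qquad\text{whenever }\nu\le\delta .
\end{equation}

(a) Let $V(0)\le\delta$ and $t=8\log N/(\epsilon\alpha)$. The martingale part of $V$ has variance at most $Ct/N$. By \eqref{eq:end} and Doob's inequality, $V$ stays below $2\delta$ up to time $t$ with probability $1-o(1)$. The expectation of $V(t)$ on this event is at most $N^{-2}$. Since $V\ge2p/N$ whenever $\nu>0$, this proves (a).

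(b) Suppose that initially $\nu\le\delta$. By \eqref{eq:end}, with probability at least $1/2$ the state becomes locked, or $\nu$ exceeds $\delta$, within time $C_\alpha$. The case $\nu\ge1-\delta$ is symmetric. It therefore suffices to treat a state in which both opinions have mass at least $\delta$.

In such a state, call agent $i$ \emph{mixed} if $|(P\sigma)_i|\le1-\delta$. The other agents have mass at most $\lambda^2/\delta^2\le p^2/2$, so at least half the neighbours of every agent are mixed. Call an agent \emph{silent} if it makes no update in the next unit of time, and condition on the set of silent agents. By Hoeffding's inequality, two properties hold with probability $1-o(1)$. For each mixed agent and each opinion, at least a fraction $\delta/8$ of its neighbours are silent holders of that opinion. For every agent, at least a quarter of its neighbours are mixed and not silent.

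Fix an opinion. With probability at least $c_\alpha$, an agent that is mixed and not silent addresses only silent holders of that opinion, and updates each coordinate at least $1/\alpha$ times. It then ends with that opinion. These events are conditionally independent across agents. Another application of Hoeffding's inequality gives $\|P\sigma\|_\infty\le1-\eta_1$ at the end of the unit of time, with probability $1-o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}
\begin{proof}
Put $\omega=\gamma/(32\alpha)$, $\nu_*=p^2\gamma/4$ and
\[
W=\sum_i\pi_i\big(e^{-\omega\varsigma_ix_i}+e^{-\omega\varsigma_iy_i}\big).
\]
The agents with $\sigma_i\ne\varsigma_i$ have mass at most $W$. While $W\le\nu_*$, \eqref{eq:graph} gives $\varsigma_i(P\sigma)_i\ge\gamma/2$ for all $i$. Write $u=\varsigma_iz$ for the signed coordinate being updated. Using $e^v\le1+v+v^2$ for $|v|\le1$, the expected change of $e^{-\omega u}$ is at most
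\[
\omega\alpha e^{-\omega u}\big(u-\tfrac38\gamma\big)\le\omega\alpha\big(e^{-\omega\gamma/4}-\tfrac18\gamma e^{-\omega u}\big).
\]
By the assumption on $\gamma$, we have $e^{-\omega\gamma/4}\le\alpha^2$. Hence $\LL W\le\omega\alpha(\alpha^2-\epsilon\gamma W/8)$, which is at most $-c_\alpha$ when $\nu_*/2\le W\le\nu_*$. Initially $W\le2\alpha^4<\nu_*/2$.

The jumps of $W$ are at most $C_\alpha/N$ and occur at rate $N$. For a small $b=b(\alpha)>0$, the drift of $e^{bNW}$ is therefore non-positive when $\nu_*/2\le W\le\nu_*$. It is at most $C_\alpha Ne^{bN\nu_*/2}$ when $W\le\nu_*/2$. So $W$ exceeds $\nu_*$ by time $t$ with probability at most $(1+C_\alpha Nt)e^{-bN\nu_*/2}$.

Every agent has more than half of its neighbours in its own camp, so each camp has mass at least $p^2/2$ by \eqref{eq:graph}. Since $\nu_*\le p^2/4$, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
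For a signed measure $v$ on $[0,\infty)$, let $|v|_t$ be its total variation on $[0,t]$. We identify functions with the measures that have them as densities. Put
\[
\Theta_t(v)=v([t-\ell/2,t])-(1-\alpha)|v|_t .
\]
This functional is positively homogeneous and $2$-Lipschitz for $|\cdot|_t$.

\begin{lemma}[A one-signed bias keeps growing]\label{lem:scalar}
Suppose that $\Theta_b(v)\ge0$, and that for $t$ in an interval $(b,b')$ the measure $v$ has density
\[
v(t)=\int_{[0,t]}K(t,r)\,v(dr)+\varepsilon(t).
\]
Assume that $|K|\le1$, that $K(t,r)\ge\rho/2$ for $r\in[t-\ell,t]$, and that $|\varepsilon(t)|\le\alpha|v|_t$. Then on this interval $v(t)\ge\rho|v|_t/4$, and $\Theta_t(v)\ge\alpha|v|_t/2$ when $t\ge b+\ell$.
\end{lemma}
\begin{proof}
Assume the first claim on $(b,t-h]$. At time $b$, the mass of $v$ that is negative or older than $\ell/2$ is at most $\alpha|v|_b$. If $t\ge b+\ell/2$, then $|v|_{t-\ell/2}\le h|v|_t$. The mass added after $\max(b,t-h)$ is at most $2h|v|_t$. So at time $t$, the mass that is negative or older than $\ell$ is at most $2\alpha|v|_t$. Therefore
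\[
v(t)\ge\big(\tfrac12\rho(1-2\alpha)-3\alpha\big)|v|_t\ge\tfrac14\rho|v|_t .
\]
The second claim follows from $|v|_{t-\ell/2}\le h|v|_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
All agents have the same functional $F$. Ties have probability zero, so $F[0]=0$ by symmetry. The zero field is an orbit with $\vartheta=\infty$, again by symmetry. By Lemmas~\ref{lem:resp} and~\ref{lem:dich}, the kernel $K_0=K[0]$ satisfies $K_0(t,r)\ge\rho$ for $t\ge t_1$ and $r\in[t-\ell,t]$. We work with the clipped process without a push, and with $\eta_1=1$.

\medskip\noindent\textbf{Step 1. The linear equation.}
Let $\nu_r$ consist of a unit atom at $r$ and the density $\nu_r(t)=\int_{[0,t]}K_0(t,u)\,\nu_r(du)$ for $t>r$. Put $g=\nu_{t_1}$ and $\Gamma(t)=\max(1,|g|_t)$. By Lemma~\ref{lem:scalar},
\begin{equation}\label{eq:g}
\tfrac14\rho\Gamma(t)\le g(t)=\Gamma'(t)\le\Gamma(t)\quad(t>t_1),\qquad\Theta_t(g)\ge\tfrac12\alpha\Gamma(t)\quad(t\ge t_1+\ell).
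\end{equation}
We claim that there is a function $\psi$, positive on $[t_1,\infty)$, such that for $t\ge r$,
\begin{equation}\label{eq:psi}
|\psi(r)|\le\frac{C_\alpha}{\Gamma(r)},\qquad|\nu_r-\psi(r)g|_t\le C_\alpha e^{-h(t-r)}\frac{\Gamma(t)}{\Gamma(r)} .
\end{equation}

Call $[a_1,a_2]$ a \emph{bracket} at time $b$ if $\Theta_b\ge0$ for both $\nu_r-a_1g$ and $a_2g-\nu_r$. At $b=\max(r,t_1)+\ell$ we have $|\nu_r|_b\le C_\alpha$, so \eqref{eq:g} provides a bracket with $|a_1|,|a_2|\le C_\alpha/\Gamma(r)$. If $r\ge t_1$, Lemma~\ref{lem:scalar} applies to $\nu_r$ itself, and we can take $a_1>0$.

Given a bracket at time $b$, one of the two measures has variation at least $\frac12(a_2-a_1)\Gamma(b+\ell)$ at time $b+\ell$. By Lemma~\ref{lem:scalar}, we can subtract $\frac\alpha8(a_2-a_1)g$ from it and keep $\Theta_{b+\ell}\ge0$. We obtain nested brackets whose lengths shrink by the factor $1-\alpha/8$ in each period $\ell$. Let $\psi(r)$ be their common point. By the definition of $\Theta_b$, both measures of a bracket have variation at most $2(a_2-a_1)\Gamma(b)$. Since $\alpha/(8\ell)\ge h$, this proves \eqref{eq:psi}.

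\medskip\noindent\textbf{Step 2. The initial bias is not too small.}
Put $Z=\sqrt N\int_0^{\log^2N}\psi(t)\bar e(t)\,dt$. We show that
\begin{equation}\label{eq:anti}
\lim_{z_0\to0}\limsup_{N\to\infty}\PP(|Z|\le z_0)=0,
\end{equation}
uniformly in the network. Generate each signal by comparing a uniform variable with $(1+m_i)/2$. Let $\sigma^0_i$ be the opinion obtained from the same initial state and randomness with field $0$. The processes $\sigma_i^0$ are independent and centred. Fix $t$, and put
\[
Y_i=\sigma_i(t)-\sigma_i^0(t)-f_i(t),\qquad G=\bar Y=\bar e(t)-\overline{\sigma^0}(t).
\]
By \eqref{eq:fourth} and Gronwall's inequality, $\max_i\E|m_i|=o(1)$ on $[0,t]$. Hence $\|Y_i\|_{L^2}=o(1)$. Also $\|G\|_{L^4}=O(N^{-1/2})$, by \eqref{eq:fourth} and independence.

Using the same randomness, run the process in which $\sigma_i$ is replaced by $0$ in all fields. Let $Y_j^{[i]}$ be the corresponding variables, and $G^{[i]}=\sum_{j\ne i}\pi_jY_j^{[i]}$. As in Appendix~\ref{app:cav}, $\E[Y_i^{[i]}G^{[i]}]=0$. When $n$ agents have received different signals in the two processes, the fields differ by at most $C(n+1)/N$. So $n$ increases at rate at most $C(n+1)$, and it has bounded moments at time $t$. This gives $\|G-G^{[i]}\|_{L^4}=O(1/N)$ and $\E|Y_i-Y_i^{[i]}|=O(1/N)$. By H\"older's inequality,
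\[
\E[Y_iG]=\E\big[Y_i(G-G^{[i]})\big]+\E\big[(Y_i-Y_i^{[i]})G^{[i]}\big]=o(1/N)+O(N^{-3/4}N^{-1/2}).
\]
Thus $\E G^2=o(1/N)$. By \eqref{eq:fourth}, \eqref{eq:psi} and dominated convergence,
\[
Z-\sqrt N\sum_i\pi_i\int_0^\infty\psi(t)\sigma_i^0(t)\,dt\longrightarrow0\quad\text{in }L^1 .
\]
The integrals in this sum are independent, identically distributed and bounded. They are not constant. Indeed, with positive probability an agent holds opinion $1$ on $[0,t']$. With positive probability it holds $1$ on $[0,t_1]$ and $-1$ on $[t_1+1,t']$. As $\psi>0$ on $[t_1,\infty)$, these events give different integrals when $t'$ is large. The Berry--Esseen theorem and \eqref{eq:graph} now give \eqref{eq:anti}.

\medskip\noindent\textbf{Step 3. The bias outgrows the differences between agents.}
Fix $b_0\ge1$ and $z_0>0$, and suppose that \eqref{eq:unif} holds, $\mathcal B\le b_0$ and $|Z|\ge z_0$. The probability of this event can be made arbitrarily close to one for large $N$. The estimates below are made up to the first time at which the projection has an effect, so that $m=Pf+e$. Put
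\[
n(t)=\|m(t)-\bar m(t)\|_2,\qquad H(t)=\int_0^t\|m\|_1,\qquad\Xi(t)=\int_0^t\|m\|_\infty .
\]
Apply \eqref{eq:duh} to the pairs $(0,m_i)$ and $(\bar m,m_i)$. Together with \eqref{eq:graph} this gives
\begin{align}
\bar m(t)&=\int_0^tK_0(t,r)\bar m(r)\,dr+\bar e(t)+\varepsilon_1(t),\qquad|\varepsilon_1|\le\Xi H,\label{eq:mean}\\
n(t)&\le\lambda\int_0^t\min\big(1,|K_0(t,r)|+\Xi(t)\big)\,n(r)\,dr+\|e(t)\|_2 .\label{eq:n}
\end{align}

For a small constant $\omega>0$, define $T$ by $N^{-1/2}\Gamma(T)=\omega$. By \eqref{eq:g}, $T\to\infty$ and $T\le C_\alpha\log N$. Consider times $t\le T$ up to which $H\le LN^{-1/2}\Gamma$, with $L$ chosen below. Since $\|m\|_\infty\le p^{-2}H+N^{-1/8}$, both $\Xi(t)$ and $\int_0^t\Xi$ are at most $C_\alpha L\omega+o(1)$. For small $\omega$ we thus have
\begin{equation}\label{eq:eps1}
\Xi(t)\le\alpha^2,\qquad\int_0^t\frac{|\varepsilon_1|}{\Gamma}\le N^{-1/2}\big(C_\alpha L^2\omega+o(1)\big).
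\end{equation}

For $t\ge t_1+\ell$, the positivity of $K_0$ at lags up to $\ell$ and \eqref{eq:g} give
\[
\int_{t_1}^t|K_0(t,r)|g(r)\,dr\le g(t)+2\Gamma(t-\ell),\qquad\int_{t_1}^t\big(e^{h(t-r)}-1\big)g(r)\,dr\le8h\rho^{-1}\Gamma(t).
\]
Each of $\Gamma(t-\ell)$, $h\rho^{-1}\Gamma(t)$ and $\alpha^2\Gamma(t)$ is at most $\alpha^{1.4}g(t)$. Since $\lambda\le1-\alpha$,
\[
\lambda\int_{t_1}^t\big(|K_0(t,r)|+\alpha^2\big)g(r)e^{-hr}\,dr\le(1-\alpha/2)\,g(t)e^{-ht}.
\]
By \eqref{eq:n}, the function $\tilde n=(n-\|e\|_2)_+$ satisfies
\[
\tilde n(t)\le\lambda\int_0^t\big(|K_0(t,r)|+\alpha^2\big)\tilde n(r)\,dr+2b_0N^{-1/2}(1+t)^3 .
\]
Use Gronwall's inequality on $[0,t_1+\ell]$, and then take the supremum of $\tilde n(t)e^{ht}/g(t)$. This gives $\tilde n(t)\le C_\alpha b_0N^{-1/2}\Gamma(t)e^{-ht}$, and hence
\begin{equation}\label{eq:nint}
\int_0^tn\le C_\alpha b_0N^{-1/2}\Gamma(t)e^{-ht}.
\end{equation}

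By \eqref{eq:mean} and superposition, $\bar m=\int(\bar e+\varepsilon_1)(r)\,\nu_r\,dr$. Now \eqref{eq:psi}, \eqref{eq:eps1} and \eqref{eq:nint} give
\[
H(t)\le|\bar m|_t+\int_0^tn\le C_\alpha N^{-1/2}\Gamma(t)\big(b_0+L^2\omega+o(1)\big).
\]
Choose $L$ large in terms of $\alpha$ and $b_0$, and then $\omega$ small. By continuity, the assumed bound on $H$ holds up to time $T$. At that time $\int_0^Tn=o(1)$, and \eqref{eq:psi} gives
\[
\big|\bar m-N^{-1/2}Zg\big|_T\le C_\alpha\omega\big(L^2\omega+o(1)\big).
\]
The measure $N^{-1/2}Zg$ has variation $|Z|\omega\ge z_0\omega$ on $[0,T]$. After decreasing $\omega$ in terms of $z_0$, \eqref{eq:g} shows that $v=\operatorname{sign}(Z)\,\bar m$ satisfies
\[
\Theta_T(v)\ge0\qquad\text{and}\qquad|v|_T\ge z_0\omega/2 .
\]

\medskip\noindent\textbf{Step 4. The decision.}
For any fixed $T'$, \eqref{eq:n} and Gronwall's inequality show that $n(t)$ and $\int_0^tn$ are $o(1)$ uniformly for $t\le T+T'$. So the fields form an orbit. By \eqref{eq:nonext} and \eqref{eq:unif}, the projection has no effect up to time $\min(\vartheta+t_1,T+T')$.

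Apply \eqref{eq:duh} to the pair $(m_i,0)$ and average over $i$. For $T<t<\min(\vartheta,T+T')$ we get
\[
v(t)=\int_0^t\bar K(t,r)v(r)\,dr+o(1).
\]
Here $|\bar K|\le1$, and $\bar K\ge\rho/2$ at lags up to $\ell$, by Lemmas~\ref{lem:resp} and~\ref{lem:dich}. Lemma~\ref{lem:scalar} gives
\[
1\ge v(t)\ge\tfrac18\rho z_0\omega\,e^{\rho(t-T)/4}.
\]
For a large fixed $T'$ this forces $\vartheta+t_1\le T+T'$. By Lemma~\ref{lem:dich}(a) and \eqref{eq:unif}, the process is locked at time $\vartheta+t_1\le C_\alpha\log N$. Until then it coincides with the ARLOD model. Lemma~\ref{lem:lock}(a) completes the proof.
\end{proof}

\end{document}
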